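\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{\Large Exponential Distributed Optimization Under DoS Attacks over Random Digraphs: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Feng and Hu (arXiv:2105.02423), which asserts that a distributed algorithm steers heterogeneous linear agents exponentially to a team optimum under Denial-of-Service (DoS) attacks over Markovian digraphs. That theorem cannot be proved as stated: it fails for two integrators with quadratic costs, for all gains and arbitrarily rare attacks. Two corrected versions are derived from one elementary consensus lemma. The first keeps the algorithm and restores a missing term in the estimate. The second changes the auxiliary variable and obtains exact exponential convergence from every initial state, with gradients that are only locally Lipschitz. It needs no bound on the attack frequency, and the attacks may occupy any fraction of time below one.
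\end{abstract}

\section{Introduction}
In distributed convex optimization, agents minimize a sum of private costs by exchanging messages with their neighbors. Links may fail at random, and an adversary may silence the whole network for a while. Feng and Hu \cite[Theorem~1]{FH} state that their time-based algorithm still converges exponentially, from any initial state, if the frequency and duration of the attacks are small enough.

Our aim is a simple proof of this result. However, an agent that is cut off under that algorithm descends its own cost and so leaves the team optimum. The statement must therefore be corrected first. We determine what the algorithm does achieve, and then prove the intended conclusion for a modified one. All references are to the arXiv text of \cite{FH}. Its event-triggered theorems and its later journal version are not examined.

\subsection{Related Literature Review}
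\textit{Continuous-Time Distributed Convex Optimization}: the algorithm of \cite{FH} is a variant of the saddle-point dynamics of \cite{GC}, where a suitable gain is shown to be needed on digraphs. The algorithms of \cite{KCM,LCH} have an equilibrium that does not depend on the graph. They tolerate switching among weight-balanced digraphs, but require a zero-sum initialization. In \cite{TG}, mixing is separated from optimization through an input-to-disagreement bound, and convergence is obtained with diminishing steps. We use the same separation with constant gains.

\textit{Resilient Distributed Convex Optimization}: frequency and duration models of DoS attacks appear in \cite{DT}. Attacks on balanced digraphs are studied in \cite{Wang}, and delays are added to the scheme of \cite{FH} in \cite{Rahimi}. Discrete-time methods that recover from arbitrary initial states and lost packets are given in \cite{DFL}. We know of no earlier correction of \cite[Theorem~1]{FH}.

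\subsection{Main Contributions}
(1) We disprove \cite[Theorem~1]{FH} in Section~IV. (2) Theorem~\ref{th:old} gives a valid estimate for the original algorithm. For a large gain and recurrent attacks, it converges exactly when all local costs have the same minimizer. (3) Theorem~\ref{th:new} solves the problem posed in \cite{FH} for all its costs, under weaker network and attack conditions. The price is a small descent gain and messages of dimension $(N+1)q$ instead of $2q$, for $N$ agents with $q$ outputs each.

The proofs are short because an attack is treated as an empty graph, which cannot increase disagreement. Hence no switched Lyapunov functions, matrix inequalities or switch counts occur. The ingredients are borrowed: contraction of the diameter \cite{Moreau}, a small-gain argument in exponentially weighted norms \cite{NOS}, leader-following estimates of other agents' variables \cite{YH}, and the normal map \cite{Rob}. What we need from them is proved below, and no result of \cite{FH} is used.

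\section{Preliminaries and Problem Formulation}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. The diameter of $\xi=\col(\xi_1,\dots,\xi_N)$, $\xi_i\in\R^q$, is the seminorm $D(\xi)=\max_{i,k}\|\xi_i-\xi_k\|$. For a process $v$, a rate $\eta>0$ and a finite horizon $T$, put
\[
\|v\|_\eta^2=\Ex\int_0^Te^{\eta t}\|v(t)\|^2\,dt .
\]
We write $a\lesssim b$ if $a\le cb$ with $c$ independent of $T$, the initial state, the attack and the gains $\alpha,\epsilon$ introduced later. Initial states are deterministic, and differential relations hold for almost every $t$.

Two facts follow by integrating the derivatives of $e^{\eta t}V$ and $e^{\eta t}\|\chi\|^2$. If $V\ge0$ and $\dot V\le-2\eta V+\|b\|^2$, then
\begin{equation}\label{F1}
\eta\|\sqrt V\|_\eta^2\le V(0)+\|b\|_\eta^2 .
\end{equation}
If $\|\dot\chi\|\le c(\|\chi\|+\|b\|)$, then
\begin{multline}\label{F2}
\Ex\sup_{t\le T}e^{\eta t}\|\chi(t)\|^2\\
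\le\|\chi(0)\|^2+(\eta+3c)(\|\chi\|_\eta^2+\|b\|_\eta^2).
\end{multline}

\subsection{Graph Theory}
A digraph on $\{1,\dots,N\}$, $N\ge2$, has weights $a_{ik}\ge0$, where $a_{ik}>0$ means that $i$ hears $k$. Its Laplacian acts by $(\Lap\xi)_i=\sum_ka_{ik}(\xi_i-\xi_k)$, and $\tL=\Lap\otimes I_q$. If $\pi^\top\Lap=0$, then for all scalars $\phi_1,\dots,\phi_N$,
\begin{equation}\label{bal}
\textstyle\sum_{i,k}\pi_ia_{ik}(\phi_i-\phi_k)=0 .
\end{equation}

\subsection{Heterogeneous Linear Multi-Agent Model}
Agent $i$ obeys $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\R^q$. As in \cite[Theorem~1]{FH}, we are given $K_i$ with $\tilde A_i=A_i-B_iK_i$ Hurwitz, and matrices with $B_iU_i=A_iX_i$, $B_iW_i=X_i$, $C_iX_i=I_q$. We keep the tracking law of that paper,
\begin{equation}\label{u}
u_i=-K_ix_i-(U_i-K_iX_i)\varrho_i+W_i\dot\varrho_i ,
\end{equation}
where the reference $\varrho_i\in\R^q$ is produced by the optimization algorithm. For $\zeta_i=x_i-X_i\varrho_i$, substitution gives
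\begin{equation}\label{zeta}
\dot\zeta_i=\tilde A_i\zeta_i,\qquad y_i=\varrho_i+C_i\zeta_i .
\end{equation}
Symbols without an agent index denote stacked vectors or block diagonal matrices. By \eqref{zeta}, $\|\zeta\|_\eta\lesssim\|\zeta(0)\|$ uniformly for small $\eta$.

\begin{assumption}\label{as:f}
Each cost $f_i:\R^q\to\R$ is strongly convex with modulus $\iota>0$ and has a locally Lipschitz gradient.
\end{assumption}

Let $\theta^*$ be the minimizer of $\sum_if_i$, and put $\tilde y_i=y_i-\theta^*$, $\tilde\varrho_i=\varrho_i-\theta^*$. If the gradients are globally Lipschitz, as the proof in \cite{FH} takes them to be, set $g_i=\nabla f_i$. Otherwise, let $P$ project onto a closed ball containing $\theta^*$. Any radius above $\max_i\|\nabla f_i(0)\|/\iota$ about the origin will do. With $l\ge\iota$ a Lipschitz constant of the gradients on this ball, set
\[
g_i(\theta)=\nabla f_i(P\theta)+(l^2/\iota)(\theta-P\theta).
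\]

\begin{lemma}\label{le:g}
Each $g_i$ is globally Lipschitz, $g_i(\theta^*)=\nabla f_i(\theta^*)$, and with $m=\iota/4$,
\begin{equation}\label{mono}
(\theta-\theta^*)^\top(g_i(\theta)-g_i(\theta^*))\ge m\|\theta-\theta^*\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Only \eqref{mono} in the second case needs checking. The vectors $a=P\theta-\theta^*$ and $b=\theta-P\theta$ satisfy $a^\top b\ge0$. So the left side is at least
\[
\iota\|a\|^2-l\|a\|\|b\|+\tfrac{l^2}{\iota}\|b\|^2
\ge\tfrac\iota2(\|a\|^2+\|b\|^2),
\]
which is at least $m\|a+b\|^2$.
\end{IEEEproof}

\subsection{Unreliable Random Communication Network}
A right-continuous Markov chain $r(t)$ with generator $\Upsilon$ selects one of $s$ digraphs, with Laplacians $\Lap_1,\dots,\Lap_s$. It is Markov with respect to a filtration $(\mathcal F_t)$. We take it to be irreducible. Such a condition is implicit in \cite{FH}, since otherwise the chain could be trapped in a disconnected digraph.

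\subsection{Malicious DoS Attack Model}
We set $\Lap(t)=0$ during attacks and $\Lap(t)=\Lap_{r(t)}$ otherwise, and denote the weights by $a_{ik}(t)$. The attack intervals may be fixed in advance, as in \cite{FH}, or chosen from the observed past. All that is required is that $\Lap(t)$ be progressively measurable and that the following bound hold on every path.

\begin{definition}[Attack Duration]\label{de:dur}
For constants $T_0\ge0$ and $T_a>1$, an attack is admissible if it occupies at most $T_0+h/T_a$ time units of every interval of length $h$, for all $h>0$.
\end{definition}

In \cite{FH}, the number of attacks in such an interval must also be at most $N_0+h/T_f$, and both $T_f$ and $T_a$ must exceed certain thresholds. We impose neither requirement.

\subsection{Main Objective}
\begin{problem}\label{pr}
Find a distributed algorithm under which every $y_i$ tends to $\theta^*$ exponentially, for all initial states of the agents and controllers and all admissible attacks.
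\end{problem}

\section{Resilient Exponential Distributed Optimization over Attacked Random Networks}
\begin{assumption}\label{as:g}
The union of the $s$ digraphs is strongly connected.
\end{assumption}

\begin{remark}
This is necessary: if no path leads from $j$ to $i$, then $y_i$ does not depend on $f_j$. Assumption~3 of \cite{FH} asks for a common stationary distribution $\pi>0$ and a positive minimum cut of the symmetrized union. We read stationarity as $\pi^\top\Lap_p=0$, because the printed $\Lap_p\pi=0$ holds for every digraph with uniform $\pi$. Applying \eqref{bal} to an indicator shows that a cut crossed in one direction is crossed in both, so Assumption~\ref{as:g} follows. Theorem~\ref{th:new} does not use $\pi$.
\end{remark}

The next lemma is the only step of the convergence proofs that involves the Markov property or the attack duration.

\begin{lemma}\label{le:c}
Let $\beta>0$, and let the union of the digraphs contain a directed spanning tree. If $\dot\xi=-\beta\tL(t)\xi+v$ with $v$ progressively measurable, then, uniformly for small $\eta$,
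\[
\|D(\xi)\|_\eta\lesssim D(\xi(0))+\|v\|_\eta .
\]
\end{lemma}
\begin{IEEEproof}
Absorb $\beta$ into the weights. Let $a\le1$ be a positive lower bound on the nonzero weights, and $d$ an upper bound on the weighted in-degrees. Let $\Phi(t,\tau)$ be the transition matrix of $-\Lap(t)$. The matrix $\Psi=e^{d(t-\tau)}\Phi$ solves $\dot\Psi=(dI-\Lap(t))\Psi$, $\Psi(\tau)=I$, so its entries are nonnegative and nondecreasing. Since $\Phi\mathbf1=\mathbf1$, the matrix $\Phi$ is stochastic and does not increase $D$.

Number the tree so that $1$ is the root and each $i\ge2$ has a parent $k(i)<i$, joined to it in digraph $p(i)$. Every interval of length $h=(T_0+1)/(1-1/T_a)$ has at least one unit of attack-free time. Put $H=2Nh$, and call the window $[\tau,\tau+H]$ \emph{good} if $r=p(i)$ throughout $[\tau+(2i-1)h,\tau+2ih]$ for each $i\ge2$. All entries of $e^{\Upsilon h}$ are positive and holding times are exponential. Thus, given $\mathcal F_\tau$, the window is good with probability at least a constant $\rho>0$.

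On a good window, $\Psi_{11}\ge1$ and $\dot\Psi_{i1}\ge a_{ik(i)}(t)\Psi_{k(i)1}$ give, by induction, $\Psi_{i1}\ge a^{i-1}$ from time $\tau+2ih$ on. Every row of $\Phi(\tau+H,\tau)$ therefore puts weight at least $\delta=a^Ne^{-dH}$ on node $1$, and $D$ shrinks by the factor $1-\delta$.

Let $n$ count the good windows among the $\lfloor(t-\tau)/H\rfloor$ consecutive ones that start at $\tau$. Then $\Phi(t,\tau)$ shrinks $D$ by $(1-\delta)^n$. Conditioning window by window,
\[
\Ex[(1-\delta)^{2n}\mid\mathcal F_\tau]\le(1-\rho\delta)^{\lfloor(t-\tau)/H\rfloor}\lesssim e^{-2\lambda(t-\tau)}
\]
for some $\lambda>0$. As $v(\tau)$ is $\mathcal F_\tau$-measurable, variation of constants and Minkowski's inequality yield
\begin{multline*}
(\Ex D(\xi(t))^2)^{1/2}\lesssim e^{-\lambda t}D(\xi(0))\\
+\int_0^te^{-\lambda(t-\tau)}(\Ex\|v(\tau)\|^2)^{1/2}d\tau .
\end{multline*}
For $\eta\le\lambda$, multiply by $e^{\eta t/2}$ and apply Young's convolution inequality in $L^2[0,T]$ with the kernel $e^{-\lambda t/2}$.
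\end{IEEEproof}

By Lemma~\ref{le:g}, both closed loops below are globally Lipschitz. Their solutions have deterministic bounds on $[0,T]$, so all weighted norms in the proofs are finite.

\subsection{The Original Time-Based Strategy}
With $g(y)=\col(g_1(y_1),\dots,g_N(y_N))$ and gains $\alpha,\beta>0$, consider \eqref{u} together with
\begin{equation}\label{old}
\begin{split}
\dot\varrho&=-g(y)-\beta\tL(t)(\varrho+z)-\alpha\beta\tL(t)y,\\
\dot z&=\alpha\beta\tL(t)y .
\end{split}
\end{equation}
For $g_i=\nabla f_i$ this is exactly \cite[(8)--(10)]{FH}. Let $\bar y=\mathbf1\otimes\theta^*$. For a constant vector $\bar z$, put $w=\tilde\varrho+z-\bar z$ and $F=g(y)-g(\bar y)$. The error vector of \cite{FH} is $\tilde\chi=\col(\zeta,w,\tilde y)$, and
\begin{subequations}\label{err}
\begin{align}
\dot w&=-\beta\tL(t)w-F-\Delta,\label{errw}\\
\dot{\tilde y}&=-\beta\tL(t)(w+\alpha\tilde y)-F-\Delta+C\tilde A\zeta,\label{erry}
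\end{align}
\end{subequations}
where $\Delta(t)=g(\bar y)+\beta\tL(t)\bar z$.

\begin{remark}
The term $\Delta$ is absent from \cite[(20), (29)]{FH}. During an attack it equals $g(\bar y)$, whatever $\bar z$ is. Optimality makes the sum of the blocks of $g(\bar y)$ vanish, but not the blocks themselves.
\end{remark}

\begin{theorem}\label{th:old}
Under Assumptions~\ref{as:f} and \ref{as:g}, algorithm \eqref{u}, \eqref{old} has the following properties.

(1). Suppose that on some path agent $i$ hears nobody during intervals $[t_k,t_k+\tau]$, with $\tau>0$ fixed and $t_k\to\infty$. If $y_i\to\theta^*$ on that path, then $\nabla f_i(\theta^*)=0$.

(2). Suppose that $\pi^\top\Lap_p=0$ for all $p$, for a probability vector $\pi>0$, and that $\sum_i\pi_i(z_i(0)-\bar z_i)=0$. For each $\beta>0$ and all sufficiently large $\alpha$, there are $\eta,\varsigma>0$ such that, for all initial states, admissible attacks and $T$,
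\begin{equation}\label{iss}
\Ex\sup_{t\le T}e^{\eta t}\|\tilde\chi(t)\|^2\le\varsigma\big(\|\tilde\chi(0)\|^2+\|\Delta\|_\eta^2\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
For (1), $\varrho_i\to\theta^*$ by \eqref{zeta}. In the identity
\[
\varrho_i(t_k+\tau)-\varrho_i(t_k)=-\int_{t_k}^{t_k+\tau}g_i(y_i)\,dt,
\]
the left side tends to $0$ and the right side to $-\tau\nabla f_i(\theta^*)$.

For (2), fix a small $\eta\le m/2$ and put $J=\|\tilde\chi(0)\|+\|\Delta\|_\eta$. There are three steps.

i) Bound on $w$. The sum $\sum_i\pi_iz_i$ is conserved, so $\sum_i\pi_iw_i=\sum_i\pi_i(\tilde y_i-C_i\zeta_i)$. Hence $\|w\|\lesssim D(w)+\|\tilde y\|+\|\zeta\|$. Since $\|F\|\lesssim\|\tilde y\|$, Lemma~\ref{le:c} applied to \eqref{errw} gives
\[
\|w\|_\eta\lesssim J+\|\tilde y\|_\eta .
\]

ii) Bound on $\tilde y$. Use \eqref{bal} with $\phi_i=\tilde y_i^\top w_i+\frac\alpha2\|\tilde y_i\|^2$, and complete the square:
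\begin{align*}
&-\textstyle\sum_{i,k}\pi_ia_{ik}\,\tilde y_i^\top[w_i-w_k+\alpha(\tilde y_i-\tilde y_k)]\\
&\quad=\textstyle\sum_{i,k}\pi_ia_{ik}\big[(\tilde y_i-\tilde y_k)^\top w_k-\frac\alpha2\|\tilde y_i-\tilde y_k\|^2\big]\\
&\quad\le\textstyle\frac1{2\alpha}\sum_{i,k}\pi_ia_{ik}\|w_k\|^2 .
\end{align*}
By \eqref{erry} and \eqref{mono}, $V=\sum_i\pi_i\|\tilde y_i\|^2$ thus satisfies
\[
\dot V\le-mV+c\big(\|\zeta\|^2+\|\Delta\|^2+\|w\|^2/\alpha\big)
\]
with $c$ independent of $\alpha$. Then \eqref{F1} gives
\[
\|\tilde y\|_\eta\lesssim J+\alpha^{-1/2}\|w\|_\eta .
\]

iii) For large $\alpha$, the two bounds imply $\|\tilde\chi\|_\eta\lesssim J$. Applying \eqref{F2} to \eqref{zeta} and \eqref{err} proves \eqref{iss}.
\end{IEEEproof}

\begin{corollary}
In the setting of part (2), let attacks of some fixed minimum length recur forever. If $\nabla f_i(\theta^*)=0$ for all $i$, then $y\to\bar y$ exponentially, in mean square and almost surely. Otherwise $y\to\bar y$ on no path.
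\end{corollary}
\begin{IEEEproof}
In the first case, $\bar z=\mathbf1\otimes\sum_i\pi_iz_i(0)$ gives $\Delta=0$. In the second, use part (1).
\end{IEEEproof}

\subsection{A Modified Time-Based Strategy}
An isolated agent must remember the gradients that offset its own. Let agent $i$ keep an estimate $z_{ij}\in\R^q$ of the gradient of each other agent $j$, and set $z_{ii}=g_i(y_i)$. Keep \eqref{u}, and replace \eqref{old} by
\begin{subequations}\label{new}
\begin{align}
\dot\varrho_i&=\textstyle-\beta\sum_ka_{ik}(t)(\varrho_i-\varrho_k)-\epsilon\sum_jz_{ij},\label{newr}\\
\dot z_{ij}&=\textstyle-\beta\sum_ka_{ik}(t)(z_{ij}-z_{kj}),\quad j\ne i.\label{newz}
\end{align}
\end{subequations}
Only current neighbors' values are used, and nothing is received during attacks. Put $\tilde z_{ij}=z_{ij}-\nabla f_j(\theta^*)$ for $j\ne i$, and now let $\tilde\chi=\col(\zeta,\tilde z,\tilde y)$. The point $\tilde\chi=0$ is an equilibrium for every digraph, including the empty one.

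\begin{theorem}\label{th:new}
Let Assumptions~\ref{as:f} and \ref{as:g} hold, and fix any $\beta>0$, $T_0\ge0$ and $T_a>1$. For all sufficiently small $\epsilon>0$, algorithm \eqref{u}, \eqref{new} solves Problem~\ref{pr}. With $\eta=\epsilon m/2$, there is $\varsigma>0$ such that, for all initial states and admissible attacks,
\begin{equation}\label{main}
\Ex\sup_{t\ge0}e^{\eta t}\|\tilde\chi(t)\|^2\le\varsigma\|\tilde\chi(0)\|^2 .
\end{equation}
In particular, convergence is exponential both in mean square and almost surely.
\end{theorem}
\begin{IEEEproof}
Take $\epsilon\le1$, and write $J=\|\tilde\chi(0)\|$, $\sigma_i=\sum_jz_{ij}$ and $z^j=\col(z_{1j},\dots,z_{Nj})$. Measure the distance from the optimum and the disagreement by
\[
M=\max_i\|\tilde\varrho_i\|,\qquad E=\|\zeta\|+D(\varrho)+\textstyle\sum_jD(z^j).
\]
Since $z_{jj}=g_j(y_j)$ and $g_j$ is Lipschitz,
\begin{equation}\label{close}
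\|z_{ij}-g_j(\varrho_i)\|\lesssim D(z^j)+\|y_j-\varrho_i\|\lesssim E .
\end{equation}
With $\sum_jg_j(\theta^*)=0$, this gives $\|\sigma\|+\|\tilde\chi\|\lesssim M+E$. Again there are three steps.

i) Bound on $E$. Lemma~\ref{le:c} applied to \eqref{newr} gives $\|D(\varrho)\|_\eta\lesssim J+\epsilon\|\sigma\|_\eta$. The same bound holds for $\|\dot y\|_\eta$, because $\|\dot y\|\lesssim\|\zeta\|+D(\varrho)+\epsilon\|\sigma\|$.

By \eqref{newz}, $z^j$ follows the consensus dynamics on the digraphs with the edges into $j$ deleted, with input $\frac d{dt}g_j(y_j)$ at node $j$. Their union has a spanning tree rooted at $j$, and the input has norm $\lesssim\|\dot y\|$. So Lemma~\ref{le:c} also gives $\|D(z^j)\|_\eta\lesssim J+\|\dot y\|_\eta$. Altogether,
\begin{equation}\label{gE}
\|E\|_\eta\lesssim J+\epsilon(\|M\|_\eta+\|E\|_\eta).
\end{equation}

ii) Bound on $M$. For almost every $t$, $\frac d{dt}M^2=2\tilde\varrho_i^\top\dot\varrho_i$ for an index $i$ attaining the maximum. For that index, $\tilde\varrho_i^\top(\varrho_i-\varrho_k)\ge0$ for all $k$, so the network term can be dropped. By \eqref{close} and the sum of \eqref{mono} over the agents,
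\begin{align*}
\tfrac d{dt}M^2\le-2\epsilon\tilde\varrho_i^\top\sigma_i
&\le-2\epsilon mM^2+2\epsilon cME\\
&\le-\epsilon mM^2+\epsilon(c^2/m)E^2
\end{align*}
with $c$ independent of $\epsilon$. Then \eqref{F1} gives
\begin{equation}\label{gM}
\|M\|_\eta\lesssim\epsilon^{-1/2}J+\|E\|_\eta .
\end{equation}

iii) Inserting \eqref{gM} into \eqref{gE} yields $\|E\|_\eta\lesssim J+\epsilon\|E\|_\eta$. For small $\epsilon$, therefore, $\|E\|_\eta\lesssim J$ and $\|\tilde\chi\|_\eta\lesssim\epsilon^{-1/2}J$. Finally, $\|\dot{\tilde\chi}\|\lesssim\|\tilde\chi\|$, since the vector field is Lipschitz and vanishes at $\tilde\chi=0$. Apply \eqref{F2} and let $T\to\infty$.
\end{IEEEproof}

\begin{remark}
The hypotheses are invariant under time shifts. Hence \eqref{main} holds from any time $t_0$, conditionally on $\mathcal F_{t_0}$, with the same constants. If every digraph is strongly connected, the expectation can be removed. Indeed, in Lemma~\ref{le:c} enlarge $h$ to guarantee $s$ units of attack-free time. In each interval of length $h$, some digraph is then in use for one unit, and it has an edge leaving the set of nodes reached so far. Thus every window contracts $D$, and the proofs apply path by path. This gives the form claimed in \cite[(15)]{FH},
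\[
\|\tilde\chi(t)\|^2\le\varsigma e^{-\eta(t-t_0)}\|\tilde\chi(t_0)\|^2,\quad t\ge t_0\ge0,
\]
with our constants. If only the union is connected, a deterministic $\varsigma$ is in general impossible; see Case~2 below.
\end{remark}

\begin{remark}
Messages that grow with $N$ are unavoidable for schemes of this type, by a message-space argument in the manner of \cite{MR}. Let agent $i$ send $\mu_i\in\R^d$, determined by its state and cost, and use the network only through $\sum_ka_{ik}(t)(\mu_i-\mu_k)$. Suppose that for all costs $f_i=\frac12\|\theta-b_i\|^2$ the scheme reaches the optimum from every state, and has a rest point where all messages equal a value $\mu(b)$ continuous in $b$. If $\mu(b)=\mu(b')$, replace the state and cost of one agent $i$ in the first rest point by those in the second. The result is still a rest point. The other outputs are unchanged, so the optimum is unchanged and $b_i=b_i'$. Thus $\mu$ is injective on $\R^{Nq}$, and invariance of domain gives $d\ge Nq$. Algorithm \eqref{new} uses $d=(N+1)q$.
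\end{remark}

\section{Analytical Examples}
Take scalar integrators $\dot x_i=u_i$, $y_i=x_i$, with $K_i=X_i=W_i=1$, $U_i=0$ and $x(0)=\varrho(0)$. Then $y=\varrho$. The costs below are quadratic and the digraphs are balanced with connected union. So $g_i=\nabla f_i$, and the rank condition and Assumptions~1--3 of \cite{FH} hold, under either reading of stationarity.

\textit{Case 1: counterexample to \cite[Theorem~1]{FH}.}
Join two agents in both directions with unit weights. Let $f_1=\frac12(\theta-1)^2$ and $f_2=\frac12(\theta+1)^2$, so that $\theta^*=0$. Attack during $[k\Lambda,k\Lambda+1)$ for $k=0,1,\dots$, with $\Lambda>1$. The frequency and duration bounds hold with $N_0=2$, $T_0=1$ and $T_f=T_a=\Lambda$. For large $\Lambda$, conditions \cite[(13), (14)]{FH} are met, whatever their thresholds are. During an attack, \eqref{old} reads $\dot y_1=1-y_1$. Thus $y_1(k\Lambda+1)-e^{-1}y_1(k\Lambda)=1-e^{-1}$, and
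\[
\limsup_{t\to\infty}|y_1(t)-\theta^*|\ge\frac{e-1}{e+1}>0.46
\]
for all $\alpha$, $\beta$, $\Lambda$, $\varrho(0)$ and $z(0)$.

\textit{Case 2: random digraphs without attacks.}
Keep these costs, and let the chain alternate between the above digraph and the empty one, starting in the latter. Almost surely, infinitely many stays in the empty digraph last at least one time unit. By Theorem~\ref{th:old}(1), \cite[Corollary~1]{FH} fails too. Moreover, for each $t$ there is a positive probability that no message is delivered before $t$. On that event, $y_1(t)$ is the same for two choices of $f_2$ with different optima. So no algorithm has a deterministic error bound tending to zero for both.

\textit{Case 3: the gain condition in Theorem~\ref{th:old}(2).}
As in \cite{GC}, some condition on the gains is needed, even when $\Delta=0$. Take a fixed directed $5$-cycle with unit weights, no attacks, and $f_i=\kappa\theta^2/2$. The matrix $\beta\Lap$ has an eigenvalue $\nu$ of argument $54^\circ$. The corresponding mode of \eqref{old} has characteristic polynomial $\lambda^2+(\kappa+(1+\alpha)\nu)\lambda+\alpha\nu^2$. For fixed $\alpha,\beta$ and large $\kappa$, one root is $-\alpha\nu^2/\kappa+O(\kappa^{-2})$, which has positive real part.

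\section{Conclusion}
The main theorem of \cite{FH} fails because the optimum is not an equilibrium of its algorithm during attacks. Once the missing term is restored, a consensus lemma and two gain inequalities give a valid estimate. When the agents also store each other's gradients, the same argument gives exact exponential convergence from every initial state, at any attack frequency and any attack ratio below one. The gain thresholds obtained here depend on global data and have not been optimized.

\end{document}
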